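# Limits of Order-Based Learning for Heterogeneous Zero-Inflated Count Data: Hill Climbing Traps and a Sharp Exponential Lower Bound under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding a causal ordering shared by several zero-inflated Poisson directed acyclic graph (DAG) models on $p$ variables. Taskin, Choi and Chang (2026) proved that the maximizer of a joint order-based score is consistent, and left open whether hill climbing with random-to-random (R2R) moves avoids strict local optima. We show that it does not, already for one dataset on a three-node path. With fewer than $p^2$ datasets, the large-sample success probability of a randomly started run can be at most $1/(p/2)!$. We then bound all algorithms. Consider a constant number of correctly specified models with bounded-size components, parameters of size $O(\log p)$ and inverse-polynomial separation. Polynomially many samples suffice to find a common ordering in time $2^pp^{O(1)}$. Under the randomized strong exponential time hypothesis (SETH), no base smaller than 2 works for all such classes, even with nearly the square of that sample size.

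## 1 Introduction

We consider the search for a causal ordering when zero-inflated counts are collected from several sources. The zero-inflated Poisson (ZIP) DAG model is identifiable from observational data (Choi et al., 2020). Taskin et al. (2026) build on this fact in their method ZIO, which gives each source its own DAG and scores an ordering by summing penalized likelihoods over the sources. They prove consistency of the exact maximizer when the numbers of nodes and datasets are fixed.

Exact maximization takes exponential time, so ZIO uses hill climbing with the R2R operator, which removes one node and reinserts it elsewhere. In certain Gaussian models this operator has no strict local optima, or admits monotone paths to an optimum. Taskin et al. state that a corresponding result for their score is open, and they list scalability as a limitation. We ask how far either point can be improved.

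Our main result concerns arbitrary algorithms that see the raw counts. For sparse, correctly specified and polynomially separated models, dynamic programming finds a common ordering in time $2^pp^{O(1)}$ from polynomially many samples. Under randomized SETH, for every $\varepsilon>0$ there are a constant number of datasets and a constant component size for which time $O(2^{(1-\varepsilon)p})$ is impossible. This holds throughout a polynomial range of sample sizes in which the exact ZIO estimator succeeds (Theorem 1).

Our other results need no complexity hypothesis. They concern large samples and exact parent selection, the setting of the ZIO consistency theorem. The reversal of a three-node path can be a strict R2R local optimum, which answers the open question negatively (Theorem 2). With a number of datasets growing with $p$, hill climbing can need factorially many restarts, far more work than exact maximization (Theorem 3).

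Theorems 1 and 3 rest on one construction (Section 4). The zero component of a ZIP regression can test whether a parent is zero, but the log-linear rate cannot do so accurately when the parent's positive values are noisy. We use this difference to build a dataset that rejects one prescribed arrangement of nodes and says almost nothing about the others.

## 2 Preliminaries

### 2.1 Complexity of structure learning

**Order-based search.** Searching over orderings goes back to Friedman and Koller (2003) and Teyssier and Koller (2005). Chang and Kim (2025) exclude strict R2R local optima for the Gaussian minimum-trace score under conditions on the variances. Chang and Taskin (2026) obtain monotone R2R paths for individual Gaussian scores, but do not extend this to their joint score.

**Exact maximization.** Dynamic programming maximizes a decomposable score in $2^pp^{O(1)}$ operations, given the local scores (Koivisto and Sood, 2004; Silander and Myllymäki, 2006). Score maximization is NP-hard (Chickering, 1996). The closest result to Theorem 1 that we know is in the conference version of Harviainen et al. (2025): under SETH, the base 2 cannot be lowered when local scores are supplied as input. Such bounds do not cover an algorithm that receives samples from an identifiable model, because it need not maximize any score.

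**Hardness with a generating distribution.** Chickering et al. (2004) prove that finding a network with few parameters is NP-hard in the large-sample limit, using distributions with hidden variables. Bhattacharyya et al. (2024) give a promise version. Peña (2011) proves hardness of combining given DAGs into a consensus DAG. In our setting all variables are observed, the parametric model is correct, and a common ordering exists.

### 2.2 Notation

For an ordering $\sigma$ of $[p]$, let $P_j^\sigma$ be the set of nodes preceding $j$. We write $u\prec v$ when $u$ precedes $v$, and extend this notation to sets. A *common ordering* of several DAGs is a topological ordering of each. We write $\mathrm{KL}$ for Kullback–Leibler divergence and $d_H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$, so that $d_H^2\le\mathrm{KL}$. The Poisson mass function with mean $\lambda$ is $f_\lambda$.

*Randomized SETH* asserts that for every $\varepsilon>0$ there is an $s$ such that no bounded-error randomized algorithm decides $s$-SAT on $m$ variables in time $O(2^{(1-\varepsilon)m})$.

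## 3 Lower bounds for order-based learning with zero-inflated Poisson models

### 3.1 Model specification

A ZIP regression on covariates $x_S$ is the kernel
$$
q_\theta(y\mid x_S)=\eta\,\mathbf 1\{y=0\}+(1-\eta)f_\lambda(y),\qquad
\operatorname{logit}\eta=\delta+\alpha^\top x_S,\quad \log\lambda=\gamma+\beta^\top x_S,
$$
where $\theta=(\alpha,\beta,\delta,\gamma)$. A ZIP DAG model is a product of such kernels along a DAG. An edge is present exactly when its coefficient pair is nonzero.

We observe $K$ independent datasets. The $k$th has $n$ independent rows from a ZIP DAG model $Q^{(k)}$. With $\ell_j^{(k)}$ the node-wise log-likelihood and $c_0>0$ fixed, the score of Taskin et al. is
$$
\mathrm{JOBS}(\sigma)=\sum_{k=1}^K\sum_{j=1}^p\ \max_{S\subseteq P_j^\sigma}\ \max_{\|\theta\|_\infty\le R}\left\{2\ell_j^{(k)}(S,\theta)-c_0(2|S|+2)\log n\right\}.
$$
The parameter box follows their regularity condition (R1).

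For a law $Q$, define the misfits
$$
D_j(S)=\inf_\theta \mathbb E_Q\,\mathrm{KL}\big(Q(X_j\in\cdot\mid X_S)\,\|\,q_\theta(\cdot\mid X_S)\big),\qquad D(\sigma)=\sum_jD_j(P_j^\sigma),
$$
with $\theta$ unrestricted. Define $H_j(S)$ in the same way with $d_H^2$ in place of $\mathrm{KL}$. A superscript $(k)$ indicates $Q=Q^{(k)}$. All misfits along a topological ordering are zero.

### 3.2 The cost of finding a common ordering

Fix integers $K$, $d$ and $c\ge6$. Let $\mathcal C_p(K,d,c)$ be the class of collections $(Q^{(1)},\dots,Q^{(K)})$ satisfying the following assumptions.

**Assumption 1 (Common ordering and sparsity).** A common ordering exists, and every connected component of every DAG has at most $d$ nodes.

**Assumption 2 (Parameter size).** Every parameter has absolute value at most $7c\log p$, and every conditional rate is at most $p^{3c}$.

**Assumption 3 (Separation).** If $\sigma$ is not a common ordering, then $H_j^{(k)}(P_j^\sigma)\ge p^{-c-1}$ for some $j$ and $k$.

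**Theorem 1.**

1. *Let $R=p$ and $p^{c+4}\le n\le p^{2c-2}$. Uniformly over $\mathcal C_p(K,d,c)$, every maximizer of $\mathrm{JOBS}$ is a common ordering with probability tending to one as $p\to\infty$. An algorithm with running time $2^pp^{O(1)}$ has the same guarantee.*
2. *Assume randomized SETH. For every $\varepsilon\in(0,1)$ there are constants $K,d$ such that the following holds for every $c\ge6$. No randomized algorithm with running time $O(2^{(1-\varepsilon)p})$, given $n=p^{2c-2}$ rows per dataset, returns a common ordering with probability at least $2/3$ on all of $\mathcal C_p(K,d,c)$ for all large $p$.*

All proofs are in Section A of the supplementary material.

**Remark 1.** For large $c$, the sample size in part 2 is nearly the square of the smallest one in part 1. The difficulty comes from combining the datasets. The population misfit of each dataset alone is a sum of separate problems on at most $d$ nodes (Lemma 2).

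### 3.3 Hill climbing with the random-to-random operator

The ZIO search proposes a uniformly random R2R move and accepts it if $\mathrm{JOBS}$ increases. An ordering is a *strict local optimum* if every R2R move decreases the score.

Given the data, the *success probability* is the probability that a run from a uniformly random ordering ever visits a common ordering. A statement holds *for large samples* if, for every sufficiently large fixed $R$, it holds with probability tending to one as $n\to\infty$.

**Theorem 2 (Single DAG).** *There is a ZIP model with bounded rates on $1\to2\to3$ for which $(3,2,1)$ is a strict local optimum for large samples. For the single model formed by $p/3$ independent copies, the success probability is at most $(5/6)^{p/3}$ for large samples.*

Thus neither the absence of false strict local optima nor the existence of monotone paths carries over from the Gaussian case.

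**Theorem 3 (Multiple DAGs).** *Let $p\ge4$ be even. Each of the following holds, for large samples, for some collection of bounded-rate ZIP DAG models with a unique common ordering.*

1. *There are $K<p^2$ datasets, each DAG has at most three non-isolated nodes, and the success probability is at most $1/(p/2)!$.*
2. *There are $K\le p2^p$ datasets, and the success probability is at most $2^p/p!$.*

**Remark 2.** Exact maximization needs only $p2^{p-1}$ parent selections per dataset. Restarted hill climbing can therefore be slower than exact maximization by a super-exponential factor.

## 4 A dataset that rejects one pattern

A *pattern* $\pi=(A,j,B)$ consists of disjoint sets $A\neq\emptyset$, $\{j\}$ and $B$, where $B$ may be empty. An ordering $\sigma$ *contains* $\pi$ if $A\prec j\prec B$, and otherwise *avoids* it. Let $I_\pi(\sigma)$ indicate containment. Requiring $A\ne\emptyset$ loses nothing, because for nonempty $B$,
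$$
\mathbf 1\{j\prec B\}=\sum_{b\in B}I_{(\{j\},\,b,\,B\setminus\{b\})}. \tag{1}
$$

For small $w>0$, define a reference law $\mu_{\pi,w}$ on the nodes of $\pi$. Put
$$
\Lambda=\log(1/w),\qquad L=10\Lambda,\qquad M=w^{-3}.
$$
Let $U=0$ with probability $w$, and otherwise let $U$ be uniform on $A$. Given $U$, draw the counts independently:

- For $a\in A$, $X_a$ is zero-truncated Poisson$(L)$ if $U=a$, and zero otherwise.
- For $b\in B$, $X_b$ is zero-truncated Poisson$(M)$ if $U\ne0$, and zero otherwise.
- $X_j$ is Poisson$(1)$ if $U\neq0$, and Poisson$(2)$ otherwise.

**Proposition 1.** *Let $\pi$ have at most $d$ nodes, let $\sigma^*$ avoid $\pi$, and put $\kappa=\mathrm{KL}(f_2\|f_1)$. For all small $w$ there is a ZIP DAG model $Q$ on these nodes, consistent with $\sigma^*$, with parameters bounded by $7\Lambda$ in absolute value and rates at most $M$, such that*

*(a) $\mathrm{KL}(\mu_{\pi,w}\|Q)=O(w^2)$;*

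*(b) $D(\sigma)=\{\kappa I_\pi(\sigma)+o(1)\}\,w$ for every ordering $\sigma$;*

*(c) $H_j(A)\ge w/20$.*

*The threshold for $w$ and the error bounds as $w\to0$ depend only on $d$.*

The pattern is detectable at scale $w$. In contrast, $Q$ is within $O(w^2)$ of a law that can be sampled without knowing $\sigma^*$. The range of sample sizes in Theorem 1 lies between these two scales.

## 5 Limitations

**Worst-case models.** The examples use counts on very different scales, so they do not contradict the good simulation results of Taskin et al. Only Theorem 2 has parameters independent of $p$.

**Sample size and constants.** The lower bound in Theorem 1 is conditional and says nothing about $n>p^{2c-2}$. Its constants $K$ and $d$ depend on $\varepsilon$. We do not determine the optimal base for a single dataset.

**Parent selection.** Theorems 2 and 3 concern the exact score, not its forward–backward approximation, and we do not bound the sample size they require.

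# Supplementary material

## A Proofs

### A1 Auxiliary results

**Lemma 1.** *A ZIP mass function $q$ satisfies*
$$
\left|\frac{\partial\log q(y)}{\partial\operatorname{logit}\eta}\right|\le1,\qquad -\lambda\le\frac{\partial\log q(y)}{\partial\log\lambda}\le y .
$$

*Proof.* For $y>0$ the derivatives are $-\eta$ and $y-\lambda$. For $y=0$ they are $\eta/q(0)-\eta$ and $-\lambda\{1-\eta/q(0)\}$, and $0\le\eta/q(0)\le1$. ∎

**Lemma 2.** *If $X_{S'}$ is independent of $(X_j,X_S)$, then $D_j(S\cup S')=D_j(S)$ and $H_j(S\cup S')=H_j(S)$. In particular, $D(\sigma)$ is additive over independent groups of nodes.*

*Proof.* Zero coefficients on $S'$ give one inequality. For the other, fix $X_{S'}=x_{S'}$. The law of $(X_j,X_S)$ is unchanged, and any regression on $S\cup S'$ becomes a regression on $S$ with shifted intercepts. Now average over $x_{S'}$. ∎

**Lemma 3.** *Fix models with bounded rates, and put $\mathcal D=\sum_kD^{(k)}$. For large samples, $\mathcal D(\sigma)<\mathcal D(\tau)$ implies $\mathrm{JOBS}(\sigma)>\mathrm{JOBS}(\tau)$, simultaneously for all $\sigma,\tau$.*

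*Proof.* Bounded rates give finite entropy and finite exponential moments of every order. Hence $\log q_\theta$, which is continuous in $\theta$, has an integrable envelope on each box. The penalty is $O(\log n)$.

By the uniform law of large numbers, $-\mathrm{JOBS}(\sigma)/(2n)$ converges to the total entropy plus $\mathcal D_R(\sigma)$, where $\mathcal D_R$ restricts the infima to the box. Finally, $\mathcal D_R\downarrow\mathcal D$ as $R\to\infty$, and there are finitely many orderings. ∎

### A2 Proof of Proposition 1

Write $\mu=\mu_{\pi,w}$ and $\rho(y)=f_2(y)/f_1(y)=2^y/e$.

**Step 1: a ZIP model $Q_\sigma$ for every ordering.** Let $b$ be the first node of $B$ in $\sigma$, and put $Y=1-X_b/M$. If $B=\emptyset$, no node counts as being after $b$. For a node $v$, define:

- $r$, the number of nodes of $A$ that do not precede $v$, including $v$ itself if $v\in A$;
- $T$, the sum of $X_a$ over the nodes $a\in A$ preceding $v$;
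- $\Gamma=\Gamma_0\,\rho(X_j)$ if $j\prec v$, and $\Gamma=\Gamma_0$ otherwise, where $\Gamma_0=|A|w/(1-w)$.

Give the nodes of $A$ rate $L$ and the nodes of $B$ rate $M$. Give $j$ rate $2^Y$ if it is after $b$, and rate 1 otherwise. The zero components are as follows.

| Case | Node | $\operatorname{logit}\eta_v$ |
|---|---|---|
| 1 | $v\in A$, after $b$ | $\log(r-1+w^3)+T+6\Lambda Y$ |
| 2 | $v\in A$, not after $b$, $r\ge2$ | $\log(r-1)+T$ |
| 3 | $v\in A$, not after $b$, $r=1$ | $\log\Gamma+T$ |
| 4 | $v=b$ | $\log\Gamma-\log(r+w^3)-T$ |
| 5 | $v\in B\setminus\{b\}$ | $3\Lambda(2Y-1)$ |
| 6 | $v=j$ | $-3\Lambda$ |

All logits and log-rates are affine in the preceding counts, so $Q_\sigma$ is a ZIP DAG model consistent with $\sigma$. Since $Y\le1$, the rate of $j$ is at most 2. For small $w$, all parameters are bounded by $7\Lambda$ in absolute value.

**Step 2: fit to the reference law.** We show that
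$$
\mathrm{KL}(\mu\|Q_\sigma)\le\kappa wI_\pi(\sigma)+O(w^2). \tag{A1}
$$
By the chain rule, it suffices to bound the expected conditional divergence at each node, which we call its cost.

For $v\in A\cup B$, both kernels have the same law given $X_v>0$. Up to an additive $-\log(1-e^{-L})=O(w^{10})$, their divergence is therefore at most that between two Bernoulli laws. One has the true conditional log-odds $\ell$ of $X_v=0$, and the other has the logit $\ell'$ in the table. This divergence is at most
$$
(\ell-\ell')^2/8\ \text{ if $\ell$ is finite},\qquad e^{-\ell'}\ \text{ if }\ell=+\infty,\qquad e^{\ell'}\ \text{ if }\ell=-\infty .
$$

Say that $U$ is *seen* if it is a node of $A$ preceding $v$, which is the event $T>0$. The Poisson moment formulas give
$$
\mathbb E(e^{-T}\mid U\text{ seen})=\frac{e^{L/e}-1}{e^L-1}\le w^5,\qquad \mathbb E(Y^2\mid U\ne0)\le2w^3,
$$
and $\mathbb E(e^{tY}\mid U\neq0)\le2e^{t^2/M}=O(1)$ for $|t|\le6\Lambda$. Also $\mathbb E\,\Gamma^2=O(w^2)$ and $\Gamma\ge w/e$. The variables $T$, $Y$ and $\Gamma$ are independent given $U$.

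*Case 1.* If $U=0$, then $\ell=+\infty$ and the cost is at most $w^{-3}w^6$. If $U$ is seen, then $\ell=+\infty$ and the cost is $O(w^{-3}w^5)$. Otherwise the true odds are $r-1$. The cost is then $O(\Lambda^2w^3)$ for $r\ge2$ and $O(w^3)$ for $r=1$.

*Cases 2 and 3.* If $U$ is seen, then $\ell=+\infty$ and the cost is $O(w^4)$. Otherwise the true odds are $r-1+\Gamma$. In Case 2 we have $|\ell-\ell'|\le\Gamma$, which costs $O(w^2)$. In Case 3 we have $\ell=\ell'$.

*Case 4.* If $U$ is seen, then $\ell=-\infty$ and the cost is $O(w\cdot w^{-3}\cdot w^5)$. Otherwise the true odds are $\Gamma/r$. For $r\ge1$ we have $|\ell-\ell'|\le w^3$. For $r=0$ the cost is at most $w^3/\Gamma\le ew^2$.

*Case 5.* The count $X_b$ determines whether $X_v=0$, and either outcome costs $O(w^3)$.

*Case 6.* Zero inflation adds at most $\log(1+w^3)$ to the divergence from the Poisson component. There are three possibilities.

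- Node $j$ is after $b$. The rate is exact when $U=0$. Otherwise the divergence is $2^Y-1-Y\log2\le Y^2$, which costs $O(w^3)$.
- Node $j$ is not after $b$, and $r\ge1$. The true kernel is a mixture of $f_1$ and $f_2$ with weight at most $\Gamma_0$ on $f_2$. Its divergence from $f_1$ is at most its $\chi^2$ divergence, which is at most $(e-1)\Gamma_0^2$.
- Node $j$ is not after $b$, and $r=0$. This says exactly that $\sigma$ contains $\pi$. The predecessors determine $U$, and the cost is $\kappa w$.

This proves (A1). Set $Q=Q_{\sigma^*}$, which gives (a).

**Step 3: the upper bound in (b).** Put $g=\log(Q/Q_\sigma)$, so that $D(\sigma)\le\mathbb E_Qg$. By (A1),
$$
\mathbb E_\mu g=\mathrm{KL}(\mu\|Q_\sigma)-\mathrm{KL}(\mu\|Q)\le\kappa wI_\pi(\sigma)+O(w^2).
$$
The Cauchy–Schwarz inequality gives
$$
|\mathbb E_Qg-\mathbb E_\mu g|\le d_H(\mu,Q)\,(2\mathbb E_Qg^2+2\mathbb E_\mu g^2)^{1/2}.
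$$
Since $d_H(\mu,Q)=O(w)$, it remains to show that both second moments tend to zero.

Let $W=1+X_j+\sum_{a\in A}X_a/L+\sum_{v\in B}X_v/M$. Lemma 1 and the table give $|g|=O(\Lambda W^2)$. Each moment of $W$ is bounded under both $\mu$ and $Q$, so $\mathbb Eg^4=O(\Lambda^4)$ under both laws.

By (A1) and the triangle inequality,
$$
\mathbb E_Q(1-e^{-g/2})^2=d_H^2(Q,Q_\sigma)=O(w).
$$
Hence the event $\{|g|>w^{1/4}\}$ has probability $O(w^{1/2})$ under $Q$, and by (a) also under $\mu$. Under either law, $\mathbb Eg^2\le w^{1/2}+O(\Lambda^2w^{1/4})\to0$.

**Step 4: the lower bounds.** Take any sequence $w\to0$ and any regressions $q_\theta$ of $X_j$ on $X_A$, with $\theta$ depending on $w$. Let $\widetilde Q$ be the law of $(X_A,X_j)$ that draws $X_A$ from $Q$ and then $X_j$ from $q_\theta$. The expected conditional squared Hellinger distance equals $d_H^2(Q_{A,j},\widetilde Q)$.

We may assume that this quantity is $O(w)$, since both lower bounds are immediate along subsequences where its ratio to $w$ diverges. Then $d_H^2(\mu_{A,j},\widetilde Q)=O(w)$ by (a).

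Fix $a\in A$. For $m\in\{\lfloor L\rfloor,\lfloor L\rfloor+1\}$ and $y\in\{1,2\}$, let
$$
E_{m,y}=\{X_a=m,\ X_{A\setminus\{a\}}=0,\ X_j=y\}.
$$
By Stirling's formula, $\mu(E_{m,y})$ is of order $L^{-1/2}$. Therefore $\widetilde Q(E_{m,y})/\mu(E_{m,y})=1+O(w^{1/2}L^{1/4})$.

The ratio of the probabilities of $E_{m,2}$ and $E_{m,1}$ is $1/2$ under $\mu$ and $e^{\gamma+m\beta_a}/2$ under $\widetilde Q$. So $\gamma+m\beta_a=O(w^{1/2}L^{1/4})$ for two consecutive values of $m$. Eliminating $\beta_a$ gives
$$
\gamma=O(w^{1/2}L^{5/4})\to0.
$$
Along a subsequence, $q_\theta(\cdot\mid0)$ therefore converges to $q^\circ=\eta\mathbf 1_{\{0\}}+(1-\eta)f_1$ for some $\eta\in[0,1]$.

By (a), $\sqrt{Q(E)}=\sqrt{\mu(E)}+O(w)$ for every event $E$. Hence $Q(X_A=0)\sim w$, and the law of $X_j$ given $X_A=0$ converges to $f_2$. Keep only the contribution of $X_A=0$ and use lower semicontinuity. After division by $w$, the two expected divergences have lower limits at least $\mathrm{KL}(f_2\|q^\circ)$ and $d_H^2(f_2,q^\circ)$, respectively.

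Finally, $q^\circ(0)\ge e^{-1}>f_2(0)$. Increasing $\eta$ moves $q^\circ(0)$ further from $f_2(0)$ and leaves the law given a positive count unchanged. Thus $\mathrm{KL}(f_2\|q^\circ)\ge\kappa$. Also
$$
d_H^2(f_2,q^\circ)\ge(e^{-1/2}-e^{-1})^2>1/20 .
$$
This proves (c) and $D_j(A)\ge(\kappa-o(1))w$. An ordering that contains $\pi$ has $P_j^\sigma=A$, so (b) follows. ∎

### A3 Proof of Theorem 1

**Part 1.** We use the Hellinger argument for likelihood ratios (see Wong and Shen, 1995). By Assumption 2 and a Poisson tail bound, all observed counts are at most $N=2p^{3c}$ with probability $1-o(1)$.

Cover the parameter box by the grid of mesh $\{n(1+N)(1+pN)\}^{-1}$, which has $e^{O(p\log p)}$ points. Rounding every coordinate of $\theta$ downward cannot increase a rate, because counts are nonnegative. By Lemma 1, when all counts are at most $N$, this rounding lowers a node-wise log-likelihood by at most 1.

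For fixed $k,j,S,\theta$, let $V$ be the log-likelihood ratio of $q_\theta$ to the true conditional law of $X_j$ given $X_S$, summed over dataset $k$. Then
$$
\mathbb Ee^{V/2}\le\{1-H_j^{(k)}(S)/2\}^n,\qquad\text{so}\qquad \mathbb P\{V>-nH_j^{(k)}(S)+2t\}\le e^{-t}.
$$
Take $t$ to be a large multiple of $p\log p$, and apply a union bound over $k,j,S$ and the grid. With probability $1-o(1)$,
$$
V\le-nH_j^{(k)}(S)+O(p\log p)\quad\text{for all }k,j,S\text{ and all }\theta\text{ in the box}.
$$

Apply this with $S=P_j^\sigma$, padding smaller parent sets with zero coefficients. For every $\sigma$, the true conditionals multiply to the true joint law. Let $\ell^*$ be the total true log-likelihood. If $\sigma$ is not common, Assumption 3 gives
$$
\mathrm{JOBS}(\sigma)-2\ell^*\le-2np^{-c-1}+O(p^2\log p)\le-p^3
$$
for large $p$. If $\sigma$ is common, the true parent sets and the rounded true parameters give $\mathrm{JOBS}(\sigma)-2\ell^*\ge-O(p\log p)$. Hence every maximizer is common.

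Both inequalities remain valid if we allow only grid parameters and parent sets of size less than $d$, and compute each local score to additive error 1. All these local scores can be computed by enumeration in polynomial time. Let $\psi_j(S)$ be the resulting best score of $j$ with candidate parents $S$, summed over datasets. The recursion
$$
\Psi(\emptyset)=0,\qquad\Psi(S)=\max_{j\in S}\{\Psi(S\setminus\{j\})+\psi_j(S\setminus\{j\})\}
$$
finds a maximizing ordering in time $2^pp^{O(1)}$.

**Part 2.** We use two published results.

- *Isolation* (Calabro et al., 2008). If randomized SETH holds, it also holds for formulas promised to have at most one satisfying assignment.
- *Sparsification* (Impagliazzo et al., 2001; Calabro et al., 2006). For all $s$ and $\xi>0$ there is a constant $C$ with the following property. An $s$-CNF on $m$ variables can be converted, in time $2^{\xi m}m^{O(1)}$, into at most $2^{\xi m}$ $s$-CNFs on the same variables. In each of them, every variable occurs in at most $C$ clauses. The union of their solution sets is the original solution set.

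Put $\xi=\varepsilon/4$. Choose $s\ge3$ such that the promise version of $s$-SAT has no $O(2^{(1-\xi)m})$ algorithm. Sparsify an instance and consider one resulting formula $\varphi$. It has at most one solution. We delete tautological clauses and discard formulas with an empty clause.

*Patterns.* We encode truth values by position relative to a pivot, a classical device for ordering constraints (Opatrny, 1979). We use many pivots so that each node lies in boundedly many patterns.

Divide the clauses into $\lceil\xi m\rceil$ groups of at most $\lceil C/\xi\rceil$ clauses. Create one node for each variable and one pivot for each group, so that $p=m+\lceil\xi m\rceil$. A variable is *attached* to a pivot if it occurs in that pivot's group. Forbid the following arrangements.

1. For pivots $z<z'$ attached to a variable $u$, forbid $z'\prec z$ and $z\prec u\prec z'$.
2. For variables $u<v$ attached to a pivot $z$, forbid $v\prec u\prec z$ and $z\prec v\prec u$.
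3. For a clause in the group of $z$, with negated variables $A$ and unnegated variables $B$, forbid $A\prec z\prec B$. If $A=\emptyset$, use the patterns in (1).

Every pattern has at most $d=s+1$ nodes. The number of patterns at any node is bounded in terms of $s$, $C$ and $\xi$. Greedy coloring therefore partitions the patterns into $K=K(\varepsilon)$ classes, each consisting of node-disjoint patterns.

Suppose an ordering avoids every pattern. By rule 1, each variable precedes all its pivots or follows all of them. Call it true in the first case. By rule 3, this assignment satisfies $\varphi$. Given the assignment, rules 1 and 2 determine the relative order of any two nodes that share a pattern.

Now suppose $\varphi$ is satisfiable. Its solution is unique, so every variable occurs in some clause. Let $\sigma^*$ list the true variables, then the pivots, then the false variables, each in increasing order. It avoids all patterns. By the previous paragraph,
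$$
\text{every ordering that avoids all patterns agrees with }\sigma^*\text{ on the nodes of each pattern.} \tag{A2}
$$

*Models.* Put $w=p^{-c}$. Let $Q^{(k)}$ be the product of the models of Proposition 1 over the patterns in class $k$, all built for $\sigma^*$. Make the remaining nodes independent with all parameters zero. Assumptions 1 and 2 hold.

By (A2), an ordering that avoids all patterns is common. If an ordering contains a pattern, then Proposition 1(c) and Lemma 2 give $H_j^{(k)}(P_j^\sigma)\ge w/20$ for some $j,k$, so it is not common. Thus the common orderings are exactly those that avoid all patterns, and Assumption 3 holds for large $p$.

*Simulation.* Generate $n=p^{2c-2}$ rows per dataset, using $\mu_{\pi,w}$ in place of each pattern model. This requires no knowledge of $\sigma^*$. The Poisson means are polynomial in $p$, so sampling with total error $o(1)$ takes polynomial time.

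There are $O(p)$ patterns. By Proposition 1(a) and Pinsker's inequality, the simulated data are within total variation distance
$$
O\big(\sqrt{npw^2}\big)+o(1)=o(1)
$$
of data from $(Q^{(1)},\dots,Q^{(K)})$.

Suppose the algorithm excluded by the theorem exists. Run it on the simulated data for each sparsified formula, stopping it at its time bound. Read an assignment from its output and check that assignment. An unsatisfiable input is never accepted. A satisfiable input is accepted with probability at least $2/3-o(1)$, which repetition amplifies. The total time is
$$
2^{\xi m}\,2^{(1-\varepsilon)(1+\xi)m}\,m^{O(1)}\le2^{(1-2\xi)m}m^{O(1)},
$$
contradicting the choice of $s$. ∎

### A4 Proof of Theorem 2

For large $M$, let $Q$ be the following model.

| Node | $\operatorname{logit}\eta$ | $\log\lambda$ |
|---|---|---|
| 1 | $0$ | $\log M$ |
| 2 | $-\log M$ | $(1-X_1/M)\log2$ |
| 3 | $X_2\log2-1$ | $\log M$ |

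For $v\in\{1,3\}$, put $Z_v=2$ if $X_v=0$, and $Z_v=1$ otherwise. As $M\to\infty$, the law of $(Z_1,X_2,Z_3)$ converges to
$$
\nu(z_1,y,z_3)=\frac{f_{z_1}(y)f_{z_3}(y)}{2\{f_1(y)+f_2(y)\}},
$$
which is symmetric in $z_1$ and $z_3$.

**The reversed ordering fits almost exactly.** Let $Q'(x_1,x_2,x_3)=Q(x_3,x_2,x_1)$, a ZIP model consistent with $(3,2,1)$. Put $\phi(0)=1$ and $\phi(x)=f_M(x)$ for $x>0$. Then
$$
\frac{Q(x)}{\phi(x_1)\phi(x_3)}\to\nu(z_1,x_2,z_3),
$$
uniformly when $x_2$ is bounded and each of $x_1,x_3$ is zero or within $M^{3/4}$ of $M$. Hence $\log(Q/Q')\to0$ in $Q$-probability. By Lemma 1,
$$
|\log(Q/Q')|\le2(X_2+1)+(X_2+2)(X_1+X_3)/M,
$$
which is bounded in $L^2(Q)$. Uniform integrability gives $D(3,2,1)\le\mathrm{KL}(Q\|Q')\to0$.

**Its neighbors do not.** Each R2R neighbor of $(3,2,1)$ places node 2 first or last. For any ZIP mass function $q$, the ratio $t=q/f_1$ satisfies $t(1)t(3)=t(2)^2$. This identity persists under pointwise limits.

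Recall that $\rho(y)=2^y/e$. The marginal law of $X_2$ converges to $f_1(1+\rho)/2$. The event $\{X_1=X_3=0\}$ has positive limiting probability, and on it the law of $X_2$ converges to a multiple of $f_1\rho^2/(1+\rho)$. Both limits violate the identity, because $1+\rho$ is strictly log-convex. By Pinsker's inequality, $D_2(\emptyset)$ and $D_2(\{1,3\})$ stay bounded away from zero.

Fix $M$ so large that $D(3,2,1)$ is smaller than both. Lemma 3 proves the first claim.

**Independent copies.** By Lemma 2, $D$ is additive over the copies. An R2R move changes the internal order of at most one copy, and does so by an R2R move. By Lemma 3, a copy that starts reversed remains reversed. Under a uniform start, the copies are reversed independently, each with probability $1/6$. ∎

### A5 Proof of Theorem 3

**A general bound.** Let $F$ be a positive combination of pattern indicators that takes different values at any two R2R neighbors. Let $\mathcal Z=\{\sigma:F(\sigma)=0\}$ be nonempty.

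Consider hill climbing on $-F$ from a uniform start. Every element of $\mathcal Z$ is absorbing, so a run visits at most one of them. Hence some $\sigma^*\in\mathcal Z$ is visited with probability at most $1/|\mathcal Z|$. Put
$$
F^*=F+\zeta\sum_{i=1}^{p-1}\mathbf 1\{\sigma^*_{i+1}\prec\sigma^*_i\},
$$
where $\zeta>0$ and $p\zeta$ is smaller than every nonzero difference between values of $F$. Then $\sigma^*$ is the only zero of $F^*$, and $F^*$ compares any two neighbors as $F$ does.

Write $F^*=\sum_\pi a_\pi I_\pi$ with $a_\pi>0$. For each $\pi$, create one dataset from Proposition 1 with ordering $\sigma^*$ and parameter $a_\pi w$, making the remaining nodes independent. By part (b) and Lemma 2,
$$
\mathcal D=\kappa w\{F^*+o(1)\}\qquad\text{as }w\to0 .
$$
Fix $w$ small. Then $\sigma^*$ is the unique common ordering. By Lemma 3, for large samples, hill climbing on $\mathrm{JOBS}$ makes exactly the same decisions as hill climbing on $-F$. Its success probability is therefore at most $1/|\mathcal Z|$.

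**Part 1.** Group the nodes into pairs $(2i-1,2i)$. For each pair $(u,u')$, penalize $u'\prec u$. For each other node $v$, also penalize $u\prec v\prec u'$ and $u'\prec v\prec u$. Use distinct powers of 2 as weights, so that $F$ determines the set of penalties incurred.

Moving a node changes either its order relative to its partner or the set of nodes between them. Hence neighbors have different values of $F$. The zeros are the $(p/2)!$ orderings in which every pair is adjacent and increasing. Every pattern has at most three nodes, and
$$
K\le\tfrac p2(2p-3)+p-1<p^2 .
$$

**Part 2.** Penalize the event that node $v$ occupies position $i$ whenever $v$ and $i$ have different parity, again with distinct powers of 2. The indicator of this event is the sum of $\mathbf 1\{P_v^\sigma=S\}$ over sets $S$ of size $i-1$. Using (1) when $i=1$, it is a sum of indicators of patterns involving all $p$ nodes. There are at most $p2^{p-1}$ such patterns, so $K\le p2^p$.

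Every R2R move shifts some node by exactly one position, which changes the set of penalties incurred. Finally,
$$
|\mathcal Z|=\{(p/2)!\}^2\ge p!/2^p. \qquad ∎
$$
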